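\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{\mathsf{Var}}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathscr{F}}
\allowdisplaybreaks

\title{Distributed Estimation of Correlations in Additive Noise:\\ Exact Exponents and Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alice and Bob observe unlimited i.i.d.\ copies of the standardized variables $X$ and $Y=\rho X+Z$ respectively, where the law of $X$ is known and $Z$ is independent noise of unknown law. Hadar and Shayevitz showed that with $k$ bits of communication on average, the mean squared error in estimating $\rho$ can decay like $1/k^2$ for Laplace $X$, and exponentially for Pareto $X$. We determine how far these results can be improved. When the density of $X$ decays like $|x|^{-\alpha-1}$ with $\alpha>2$, the minimax error is $\Theta(2^{-2k/(\alpha+1)})$, with or without interaction. This exponent is strictly larger than theirs. If the noise also has a bounded moment of some order $q\in(2,\alpha)$, the one-way exponent stays the same, but interaction raises it to exactly $2/(\alpha+\max\{3-q,0\})$. For one-way protocols and lighter tails we find the exact constant. The minimax error is asymptotic to $(c/(k\ln2))^{2/\beta}$ when $-\ln\Pr(|X|>x)\sim cx^\beta$ with $0<\beta<2$, and to $1/(2s_X^2k\ln2)$ when $X$ is sub-Gaussian with optimal variance proxy $s_X^2$. In particular, their Laplace estimator is asymptotically minimax among one-way protocols.
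\end{abstract}

\section{Introduction and Main Results}
When data are plentiful but split between two locations, the accuracy with which their dependence can be measured is limited only by communication. For a Gaussian pair this limit is known. The minimax mean squared error in estimating the correlation from $k$ bits is $(1+o(1))/(2k\ln 2)$, whether the bits flow in one direction or in both~\cite{HS,HLPS}. A bit is thus worth a constant number of samples. With heavier tails it can be worth much more, since pointing to a single very large sample may reveal the correlation with high precision.

In this paper we find the value of a bit in the additive noise families of Hadar and Shayevitz~\cite[Sec.~4.2]{HS}. Fix a known distribution $p_X$ with zero mean and unit variance. The family $\F(p_X)$ consists of the laws of all pairs
\begin{align}\label{eq:model}
X\sim p_X,\qquad Y=\rho X+Z,
\end{align}
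where $\rho\in[-1,1]$, and $Z$ is independent of $X$ with zero mean and variance $1-\rho^2$, and otherwise arbitrary. Alice holds the $X$ components of an infinite i.i.d.\ sequence of such pairs. Bob holds the $Y$ components, and must estimate $\rho$ after $k$ bits have been communicated on average. Write $R^{\to}(k)$ for the minimax mean squared error when only Alice speaks, and $R^{\leftrightarrow}(k)$ for its counterpart with unrestricted interaction.

For the double-sided Pareto distribution of index $\alpha>2$, the bound given in~\cite[Prop.~2]{HS} is
\begin{align}\label{eq:HSpareto}
R^{\to}(k)\le 2^{-\frac{2}{\alpha}\frac{\alpha-2}{\alpha-1}k(1-o(1))}.
\end{align}
For the Laplace distribution, the same paper gives an unbiased estimator with variance $(2-\rho^2+o(1))/(k\ln2)^2$. It closes by asking for lower bounds that reflect the family under consideration.

We first treat inputs whose density decays like $|x|^{-\alpha-1}$, $\alpha>2$ (Section~\ref{s:power}). In Corollary~\ref{cor:mse} we determine the risk up to a constant factor:
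\begin{align}\label{eq:main1}
R^{\to}(k)=\Theta\big(2^{-\frac{2k}{\alpha+1}}\big),\qquad R^{\leftrightarrow}(k)=\Theta\big(2^{-\frac{2k}{\alpha+1}}\big).
\end{align}
Equivalently, the cost of a root mean squared error $\eps$ is $(\alpha+1)\log(1/\eps)$ up to a \emph{bounded number of bits}. The estimator is simple: Alice points to her first sample in a window of unit length located at $1/\eps$. Informally, $\alpha\log(1/\eps)$ bits locate a sample of that size, and $\log(1/\eps)$ more pin down its value. The main work is to show that both costs must be paid.

They must be paid for different reasons in the two communication models, and a small change in the problem separates the models. Suppose that the noise has a bounded $q$-th moment, $2\le q<\alpha$, and that we require $\E|\hat\rho-\rho|^r\le\eps^r$ for some $0<r\le q$. Theorems~\ref{thm:oneway} and~\ref{thm:inter} show that the numbers of bits needed are
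\begin{align}
k^{\to}(\eps)&=(\alpha+1)\log(1/\eps)+O(1),\\
k^{\leftrightarrow}(\eps)&=\big(\alpha+(1+r-q)_+\big)\log(1/\eps)+O\big(\sqrt{\log(1/\eps)}\big).
\end{align}
Hence in this range interaction improves the exponent if and only if $r<q$. The setting of~\cite{HS}, where $r=q=2$, lies exactly on the boundary.

The lower bounds are proved in Section~\ref{s:lower}. We construct a single law of $Y$ that is compatible with a whole interval of correlations, so that Bob learns nothing on his own. Along this interval the conditional expectation operator from $X$ to $Y$ has small finite differences of high order, and this property survives the passage to infinitely many samples. The probability that a short protocol outputs a value near a given point is therefore a smooth function of $\rho$, while accuracy requires it to be a narrow bump.

In Section~\ref{s:light} we turn to lighter tails and one-way protocols. Theorem~\ref{thm:light} shows that
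\begin{align}
R^{\to}(k)=(1+o(1))\Big(\frac{c}{k\ln2}\Big)^{2/\beta}
\end{align}
when $-\ln\Pr(|X|>x)\sim cx^\beta$ with $0<\beta<2$. For sub-Gaussian $X$ with optimal variance proxy $s_X^2$, the same formula holds with $\beta=2$ and $c=1/(2s_X^2)$. The window estimator, applied to block sums in the sub-Gaussian case, is again optimal.

\subsection{Related Work}
Estimation from compressed remote data goes back to Zhang and Berger~\cite{ZB}; see the survey~\cite{HA}. Hadar, Liu, Polyanskiy and Shayevitz~\cite{HLPS} proved the sharp minimax lower bound for Gaussian and binary symmetric pairs, which covers the case of Gaussian $X$ in Theorem~\ref{thm:light}. They also let Bob use his own large samples to shorten the description of Alice's index, an idea that we use in Subsection~\ref{ss:feedback}. Sahasranand and Tyagi~\cite{ST} and Rahmani \emph{et al.}~\cite{RYA} studied vector versions of the problem. Gains from interaction were found in~\cite{RYA} for cross-covariance matrices, and by Liu~\cite{Liu} in nonparametric estimation. The errors in these works decay polynomially in $k$. We are not aware of a published lower bound for $\F(p_X)$ with non-Gaussian $p_X$, or of a published improvement of~\eqref{eq:HSpareto}.

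Our proofs borrow several ideas. Razborov~\cite{Raz} used a spectral argument to show that the acceptance probability of a short protocol is close to a low-degree polynomial in a parameter of the input distribution. Subsection~\ref{ss:smooth} is a version of this method for families of finite smoothness, built on the decomposition behind Witsenhausen's tensorization of maximal correlation~\cite{Wit}. Deconvolution by a Neumann series in a weighted convolution algebra is a standard device. The one-way bound confronts one message with two degraded observations, as in the problem of Heegard and Berger~\cite{HB}. For light tails we condition on a variable that makes $X$ and $Y$ independent, following Rahman and Wagner~\cite{RW} and~\cite{HLPS}, and we bound the Fisher information of a message through the tails of a score, following Barnes, Han and \"Ozg\"ur~\cite{BHO}.

\subsection{Notations and preliminaries}
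The symbol $\log$ is the binary logarithm, $x_+=\max\{x,0\}$, and $*$ is convolution. Boldface letters denote infinite sequences of samples. We write $C$ for positive constants that may change from line to line. They may depend on the fixed parameters of the problem, but never on $k$, $\eps$ or the protocol. We write $f\asymp g$ if $g/C\le f\le Cg$.

A \emph{protocol} is a binary tree. At each internal node a designated party sends a bit, which may depend on all of that party's samples. At a leaf $M$, Bob outputs an estimate $\hat\rho(M,\vect Y)$. The depth $L$ of the leaf is the number of bits sent, and a \emph{$k$-bit protocol} has $\E L\le k$ under every member of the family. A protocol is \emph{one-way} if only Alice sends bits. In the lower bounds the whole protocol may depend on a shared random variable $W$ that is independent of the samples; this also covers private randomness. Given $W$, the inputs that lead to a leaf form a rectangle $\{\vect X\in\mathcal A,\vect Y\in\mathcal B\}$. By Kraft's inequality at most $2^\ell$ leaves have depth at most $\ell$, and $H(M\mid W)\le k$ bits.

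Fix $B>1$. For $q\ge2$, let $\F_q(p_X)$ be the part of $\F(p_X)$ on which $\E|Z|^q\le B$, so that $\F_2(p_X)=\F(p_X)$. The minimax mean squared errors over $\F_q(p_X)$ are denoted by $R_q^{\to}(k)$ and $R_q^{\leftrightarrow}(k)$. Given also $r>0$, let $k^{\leftrightarrow}(\eps)$ be the infimum of all $k$ for which some $k$-bit protocol satisfies $\E|\hat\rho-\rho|^r\le\eps^r$ throughout $\F_q(p_X)$. Define $k^{\to}(\eps)$ in the same way for one-way protocols.

\section{Estimating under power-law tails}\label{s:power}
In this section and the next we fix
\begin{align}\label{eq:range}
2\le q<\alpha,\qquad 0<r\le q.
\end{align}
We assume that outside some interval $[-x_0,x_0]$ the law of $X$ has a density, also denoted by $p_X$, and that
\begin{align}\label{eq:power}
p_X(x)\asymp|x|^{-\alpha-1},\qquad |x|>x_0.
\end{align}
Inside the interval the law is arbitrary.

\subsection{Window estimator}
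The threshold estimator of~\cite{HS} waits for a sample in a half-line. We replace the half-line with a unit interval, and allow block sums for later use. Split the samples into blocks of length $n$, and let $\bar X_i,\bar Y_i,\bar Z_i$ be the sums over the $i$-th block divided by $\sqrt n$. Let $I$ be an interval of length one, at distance at least $t>0$ from the origin, with $p=\Pr(\bar X_1\in I)>0$. Alice sends $J=\min\{i:\bar X_i\in I\}$, and Bob outputs
\begin{align}
\hat\rho_{\rm win}=\frac{\bar Y_J}{\E\bar X_J}.
\end{align}

\begin{lemma}\label{lm:window}
The window estimator uses at most $\log(1/p)+3$ bits on average. It is unbiased, $\Var\hat\rho_{\rm win}\le t^{-2}$, and $|\hat\rho_{\rm win}-\rho|\le(1+|\bar Z_J|)/t$.
\end{lemma}
\begin{proof}
The index is geometric, with entropy at most $\log(e/p)$, and a prefix-free code needs at most one more bit. We have
\[
\hat\rho_{\rm win}-\rho=\frac{\rho(\bar X_J-\E\bar X_J)+\bar Z_J}{\E\bar X_J}.
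\]
Here $|\bar X_J-\E\bar X_J|\le1$ and $|\E\bar X_J|\ge t$. The noise $\bar Z_J$ is independent of $\bar X_J$, with zero mean and variance $1-\rho^2$. The claims follow.
\end{proof}

\begin{theorem}\label{thm:oneway}
Under~\eqref{eq:range} and~\eqref{eq:power}, as $\eps\to0$,
\begin{align}
k^{\to}(\eps)=(\alpha+1)\log(1/\eps)+O(1).
\end{align}
\end{theorem}
For the upper bound, take $n=1$ and $I=[t,t+1]$ with $t=C/\eps$ in Lemma~\ref{lm:window}, and note that $p\asymp t^{-\alpha-1}$. The lower bound is proved in Subsection~\ref{ss:lboneway}.

\subsection{Feedback estimator}\label{ss:feedback}
Suppose that Alice selects a sample $X_J$ of size $t$. If $\rho$ is very small, Bob needs its exact location but only a rough idea of its value. If $\rho$ is large, he needs the value accurately, but then $Y_J$ stands out and he can guess part of the location. Feedback lets him tell Alice which case he appears to be in. The noise may mislead him, and the gap
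\[
g=q-r
\]
determines how much guessing he can afford.

Assume $g>0$. For large $t$, put $h=\lceil\sqrt{\log t}\,\rceil$, and let $b_0$ be the least multiple of $h$ that is at least $\alpha\log t$. Let $J=\min\{i:X_i\in[t,2t]\}$, and let $I_b$ be the dyadic block of $2^b$ indices that contains $J$. Alice first sends the number of the block $I_{b_0}$ in unary. Starting from $b=b_0$, the parties then proceed as follows.
\begin{enumerate}
\item Bob finds an index $\hat J$ that maximizes $|Y_i|$ over $I_b$. He stops if $b=0$ or $|Y_{\hat J}|^g\ge2^{b+h}$, and reports his decision with one bit.
\item If he has not stopped, Alice specifies $I_{b-h}$ with $h$ bits, and they return to the first step with $b-h$ in place of $b$.
\item Once he stops, Bob sends the integer $w=\lceil\log\min\{t,1+|Y_{\hat J}|\}\rceil$. Alice uses $w$ bits to describe a point $\hat X\in[t,2t]$ with $|\hat X-X_J|\le t2^{-w}$. The estimate is $\hat\rho_{\rm fb}=Y_{\hat J}/\hat X$.
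\end{enumerate}

\begin{theorem}\label{thm:inter}
Under~\eqref{eq:range} and~\eqref{eq:power}, for all small $\eps$,
\begin{align}
-C\le k^{\leftrightarrow}(\eps)-\big(\alpha+(1+r-q)_+\big)\log(1/\eps)\le C\sqrt{\log(1/\eps)}.
\end{align}
If $r=q$, the right-hand side can be replaced by $C$.
\end{theorem}
\begin{proof}[Proof of the upper bound]
For $r=q$ use the window estimator. For $r<q$ use the feedback estimator. Since $\E J\le Ct^\alpha$, the unary part costs $O(1)$ bits on average. If Bob stops at level $b$, the rest costs $b_0-b+w+O(h)$ bits. We always have $w\le\log t+1$, so $w-b\le1$ if $b=b_0$. If $b<b_0$, then Bob did not stop at level $b+h$, so $|Y_{\hat J}|^g<2^{b+2h}$ and $b\ge gw-O(h)$. In both cases the cost is at most
\[
\alpha\log t+(1-g)_+\log t+O(h).
\]

To bound the error, note that $|\rho|t\le|Y_J|+|Z_J|$. If $\hat J=J$, the definition of $w$ gives
\[
t|\hat\rho_{\rm fb}-\rho|\le|Z_J|+|\rho|t2^{-w}\le1+2|Z_J|.
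\]
If $\hat J\ne J$, then $|Y_J|\le|Y_{\hat J}|$, so $t|\hat\rho_{\rm fb}-\rho|\le2|Y_{\hat J}|+|Z_J|$. In this case $b>0$, and the stopping rule gives $|Y_{\hat J}|^r\le2^{-b-h}|Y_{\hat J}|^q$. Given $J$, a sample with $i\ne J$ is either unconditioned or conditioned on $X_i\notin[t,2t]$. Since $q<\alpha$, it satisfies $\E(|Y_i|^q\mid J)\le C$. Summing over the $O(h)$ levels,
\[
\E\big[|Y_{\hat J}|^r;\hat J\ne J\big]\le\sum_b2^{-b-h}\E\sum_{i\in I_b\setminus\{J\}}|Y_i|^q\le Ch2^{-h}.
\]
As $Z_J$ has the law of $Z$, we get $\E|\hat\rho_{\rm fb}-\rho|^r\le Ct^{-r}$. Take $t=C/\eps$.
\end{proof}
The lower bound is proved in Subsection~\ref{ss:lbinter}. Setting $r=2$ in the two theorems and solving for $\eps$ gives the following.

\begin{corollary}\label{cor:mse}
Under~\eqref{eq:power} with $\alpha>2$, both $R^{\to}(k)$ and $R^{\leftrightarrow}(k)$ are $\Theta(2^{-2k/(\alpha+1)})$. For $2<q<\alpha$,
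\begin{align}
R_q^{\to}(k)=\Theta\big(2^{-\frac{2k}{\alpha+1}}\big),\qquad
R_q^{\leftrightarrow}(k)=2^{-\frac{2k}{\alpha+(3-q)_+}+O(\sqrt k)}.
\end{align}
\end{corollary}

\begin{example}[Pareto Distribution]
Since $(\alpha-2)(\alpha+1)<\alpha(\alpha-1)$, the exponent in~\eqref{eq:HSpareto} is suboptimal for every $\alpha>2$. As $\alpha\downarrow2$ it tends to zero, while the optimal exponent tends to $2/3$. For $\alpha=4$ the two exponents are $1/3$ and $2/5$. If in this case the noise has a bounded third moment, the one-way exponent is still $2/5$ and the interactive one is $1/2$.
\end{example}

\section{Lower bounds under power-law tails}\label{s:lower}
\subsection{Finite differences and unlimited samples}\label{ss:smooth}
For a sequence $a_0,\dots,a_d$ in a normed space, write $\Delta a_i=a_{i+1}-a_i$. Call the sequence \emph{$\gamma$-smooth} if $\|\Delta^ja_i\|\le\gamma^j$ whenever $j\ge1$ and $i+j\le d$. In the next lemma, powers are taken with respect to any associative bilinear product with $\|ab\|\le\|a\|\|b\|$. We will use convolution of functions and the tensor product of operators.

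\begin{lemma}\label{lm:powers}
If $(a_i)$ is $\gamma$-smooth and $\|a_i\|\le1/2$ for all $i$, then $\|\Delta^j(a_i^n)\|\le n^j2^{j-n}\gamma^j$ for all $n,j\ge1$ and $i+j\le d$.
\end{lemma}
\begin{proof}
The product rule $\Delta(a_ib_i)=(\Delta a_i)b_{i+1}+a_i\Delta b_i$ expands $\Delta^j(a_i^n)$ into $n^j$ products of $n$ factors. In each product the orders of the differences add up to $j$, and at least $n-j$ factors carry no difference.
\end{proof}

Let $P_0,\dots,P_d$ be laws of a pair $(X,U)$ that share the marginals $\mu$ and $\nu$. Let $S_i$ be the operator $f\mapsto\E_i(f(X)\mid U)$ from $L_0^2(\mu)$ to $L_0^2(\nu)$, where $L_0^2$ is the space of square-integrable functions with zero mean.

\begin{lemma}\label{lm:tensor}
If $(S_i)$ is $\gamma$-smooth in operator norm and $\|S_i\|\le1/2$ for all $i$, then for all square-integrable functions $f,g$ of the infinite sequences,
\begin{align}
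\big|\Delta^d\E_i[f(\vect X)g(\vect U)]\big|\le C_d\gamma^d\|f\|_2\|g\|_2,
\end{align}
where $C_d=\sup_{n\ge1}n^d2^{d-n}$.
\end{lemma}
\begin{proof}
The space $L^2(\mu^{\otimes\infty})$ is the orthogonal sum of the spaces $L_0^2(\mu)^{\otimes I}$ over all finite sets $I$ of indices, and likewise for $\nu$. These decompositions do not depend on $i$, and in terms of them
\[
\E_i[f(\vect X)g(\vect U)]=\sum_I\langle S_i^{\otimes I}f_I,g_I\rangle.
\]
The term $I=\emptyset$ is constant in $i$. Apply Lemma~\ref{lm:powers} to the other terms, and then the Cauchy--Schwarz inequality to the sum.
\end{proof}

\subsection{Hiding an interval of correlations}\label{ss:hide}
We now construct Bob's marginal. Let $\omega(y)=(1+|y|)^{-\alpha-1}$ and $\omega_s(y)=\omega(y/s)/s$, and note that
\begin{align}\label{eq:peetre}
(1+|z|)^{-\alpha-1}\le\frac{\omega(y-z)}{\omega(y)}\le(1+|z|)^{\alpha+1}.
\end{align}
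Take an even Schwartz probability density whose Fourier transform is supported in $[-1,1]$, and let $\psi_1$ be its convolution with $\omega/\!\int\!\omega$. By~\eqref{eq:peetre}, $\psi_1\asymp\omega$. For a parameter $t\ge1$, define the even density
\begin{align}\label{eq:psi}
\psi(y)=\Big(1-\frac{t^{-q}}2\Big)\psi_1(y)+\frac{t^{-q}}{2}\cdot\frac{\psi_1(y/t)}t\ \asymp\ \omega(y)+t^{-q}\omega_t(y).
\end{align}
For $t=1$ this is $\psi_1$. For large $t$, the second term supplies as many misleading samples of size $t$ as the moment constraint allows. \emph{All constants below are independent of $t$.} In particular $\int|y|^q\psi(y)\,dy\le C$, since $q<\alpha$. Fix also a real Schwartz function $K$ whose Fourier transform equals one on $[-1,1]$, so that $K*\psi=\psi$.

Fix an integer $d$ with $2d>\alpha+1$. A change of $\delta$ in the slope moves Bob's sample by $\delta X$. We measure its effect by $\chi(x)=\min\{1,\delta|x|\}$ and
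\begin{align}
\Gamma(\theta,\delta)=\sup_y\frac{\E[\chi(X)^{2d}\psi(y-\theta X)]}{\psi(y)}.
\end{align}
The next two results hold for any random variable $X$ that satisfies the upper bound in~\eqref{eq:power}, whatever its mean and variance.

\begin{lemma}\label{lm:gamma}
For $\theta\in[0,1]$ and $\delta\in(0,1]$,
\begin{align}
\E\psi(y-\theta X)&\le C\psi(y)\quad\text{for all }y,\label{eq:g0}\\
\Gamma(\theta,\delta)&\le C(\delta^\alpha+\theta^\alpha),\label{eq:g1}\\
\Gamma(\theta,\delta)&\le C\theta^{-1}t^{q+1}\delta^{\alpha+1}\quad\text{if }\theta>0\text{ and }t\delta\ge1.\label{eq:g2}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{apn:gamma}.
\end{proof}
Applying~\eqref{eq:g0} to a variable with density proportional to $\omega$ gives
\begin{align}\label{eq:conv}
\omega*\psi\le C\psi.
\end{align}

\begin{proposition}\label{pr:family}
There is a constant $\theta_*\in(0,1]$ with the following properties. For each $\theta\in[0,\theta_*]$ there is a variable $Z_\theta$, independent of $X$ and with density at most $2\psi$, such that
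\begin{align}
U=\theta X+Z_\theta\quad\text{has density }\psi.
\end{align}
Write $P_\theta$ and $\E_\theta$ for probability and expectation under i.i.d.\ copies of this pair $(X,U)$. If $\theta_i=\theta_0+i\delta\in[0,\theta_*]$ for $i=0,\dots,d$, then for all square-integrable $f,g$,
\begin{align}\label{eq:key}
\big|\Delta^d\E_{\theta_i}[f(\vect X)g(\vect U)]\big|\le C\max_i\Gamma(\theta_i,\delta)^{1/2}\,\|f\|_2\|g\|_2.
\end{align}
\end{proposition}
\begin{proof}
Consider any progression $(\theta_i)$ in $[0,1]$ with step $\delta$ and at most $d+1$ terms, and put $\gamma=\max_i\Gamma(\theta_i,\delta)^{1/(2d)}$. Sums over $l$ below run over the terms of the progression. By H\"older's inequality and~\eqref{eq:g0},
\begin{align}\label{eq:holder}
\E[\chi(X)^j\psi(y-\theta_iX)]\le C\gamma^j\psi(y),\qquad0\le j\le2d.
\end{align}
We also have, for $0\le j\le d$,
\begin{align}\label{eq:Kdiff}
|\Delta^jK(y-\theta_ix)|\le C\chi(x)^j\sum_l\omega(y-\theta_lx).
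\end{align}
For $\delta|x|\ge1$ this is the triangle inequality. For $\delta|x|<1$ it follows from the mean value theorem, the bound $|K^{(j)}|\le C\omega$, and~\eqref{eq:peetre}.

\emph{The noise.} The norm $\|D\|_\psi=\sup_y(|D|*\psi)(y)/\psi(y)$ is submultiplicative under convolution. Define
\begin{align}\label{eq:neumann}
D_\theta(y)=K(y)-\E K(y-\theta X),\qquad p_\theta=\psi+\sum_{n\ge1}\psi*D_\theta^{*n}.
\end{align}
By~\eqref{eq:Kdiff}, \eqref{eq:conv} and~\eqref{eq:holder}, we have $\|\Delta^jD_{\theta_i}\|_\psi\le C\gamma^j$ for $j\ge1$. Apply this to the two-term progression $(0,\theta)$. Since $D_0=0$, \eqref{eq:g1} gives $\|D_\theta\|_\psi\le C\theta^{\alpha/(2d)}$. Choose $\theta_*$ so that this is at most $1/3$ on $[0,\theta_*]$.

The series in~\eqref{eq:neumann} then converges, and $|p_\theta-\psi|\le\psi/2$. As $\int D_\theta=0$, the function $p_\theta$ is a probability density. Moreover $K*p_\theta=p_\theta$, and therefore
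\[
\E p_\theta(\cdot-\theta X)=p_\theta*(K-D_\theta)=p_\theta-p_\theta*D_\theta=\psi.
\]
We let $Z_\theta$ have density $p_\theta$.

\emph{Smoothness.} Now let the progression lie in $[0,\theta_*]$. The sequence $(D_{\theta_i})$ is $C\gamma$-smooth, so summing Lemma~\ref{lm:powers} over $n$ gives $|\Delta^jp_{\theta_i}|\le C\gamma^j\psi$ for $0\le j\le d$. The density of $U$ given $X=x$ is $p_\theta(\cdot-\theta x)=p_\theta*K(\cdot-\theta x)$. The product rule, \eqref{eq:Kdiff} and~\eqref{eq:conv} yield
\[
\big|\Delta^j[p_{\theta_i}(y-\theta_ix)]\big|\le C\big(\gamma^j+\chi(x)^j\big)\sum_l\psi(y-\theta_lx).
\]
Let $f,g$ be functions of a single sample. The Cauchy--Schwarz inequality for each of the measures $\psi(y-\theta_lx)\,p_X(dx)\,dy$, followed by~\eqref{eq:holder}, gives
\begin{align*}
&\big|\Delta^j\E_{\theta_i}[f(X)g(U)]\big|\\
&\quad\le C\|f\|_2\sum_l\Big(\int g(y)^2\,\E\big[(\gamma^j+\chi(X)^j)^2\psi(y-\theta_lX)\big]dy\Big)^{1/2}\\
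&\quad\le C\gamma^j\|f\|_2\|g\|_2.
\end{align*}
Thus the conditional expectation operators $(S_{\theta_i})$ are $C\gamma$-smooth. At $\theta=0$ the pair is independent and the operator vanishes, so the progression $(0,\theta)$ gives $\|S_\theta\|\le C\theta^{\alpha/(2d)}$. Decrease $\theta_*$ to make this at most $1/2$. Lemma~\ref{lm:tensor} now gives~\eqref{eq:key}.
\end{proof}

\subsection{Two reductions}\label{ss:reductions}
First, we need not normalize Bob's samples. Suppose that $U=\theta X+Z'$ has density $\psi$, where $Z'$ is independent of $X$ and $\E|Z'|^q\le C$. Then $\E Z'=0$. Using an independent random sign $\tau$ for each sample, Bob can form
\[
Y=\lambda U+\sqrt{1-\lambda^2\E U^2}\;\tau .
\]
This is a pair of the form~\eqref{eq:model} with $\rho=\lambda\theta$, and its noise has $L^q$ norm at most $1+C\lambda$. It therefore belongs to $\F_q(p_X)$ for a small constant $\lambda>0$. A protocol with accuracy $\eps$ for $\rho$ becomes one with accuracy $\eps/\lambda$ for $\theta$, at the same cost and of the same type. Renaming $\eps/\lambda$ as $\eps$ changes our bounds by $O(1)$ bits. So we may assume that we have a $k$-bit protocol whose output satisfies, for all such pairs,
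\begin{align}\label{eq:markov}
\Pr(|\hat\theta-\theta|\ge v)\le(\eps/v)^r,\qquad v>0.
\end{align}

Second, to bound the \emph{expected} length up to a constant we bound a whole lower tail. Suppose that $\Lambda\ge0$ is a random variable with $\E\Lambda\le k$, that $0<a\le\alpha+1$, and that
\begin{align}\label{eq:tail}
\Pr\big(\Lambda\le a\log(1/\eps)-z\big)\le C\big(u^{-r}+u^\alpha2^{-z/4}\big)
\end{align}
for all $z\ge0$ and $1\le u\le\eps^{-1/2}$. Then
\begin{align}\label{eq:tailconc}
k\ge a\log(1/\eps)-C.
\end{align}
Indeed, the left side of~\eqref{eq:tail} vanishes for $z>a\log(1/\eps)$. For smaller $z$ we may take $u=2^{z/(8\alpha)}$, and the right side becomes $C(2^{-rz/(8\alpha)}+2^{-z/8})$. Integrating over $z$ gives $\E(a\log(1/\eps)-\Lambda)_+\le C$.

In the next two subsections we fix such $z$ and $u$ and put $\delta=u\eps$. Since $\delta\le\sqrt\eps$, all the progressions that we use are admissible in Proposition~\ref{pr:family} once $\eps$ is small.

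\subsection{Proof of the lower bound in Theorem~\ref{thm:inter}}\label{ss:lbinter}
Let $\theta\in[0,\theta_*/2]$ and $\theta_i=\theta+i\delta$, and consider the event
\[
E_\theta=\{L\le\ell,\ |\hat\theta-\theta|\le\delta/2\}.
\]
By~\eqref{eq:markov}, $P_\theta(E_\theta)\ge P_\theta(L\le\ell)-Cu^{-r}$, while $P_{\theta_i}(E_\theta)\le Cu^{-r}$ for $i=1,\dots,d$. Hence
\[
P_\theta(L\le\ell)\le Cu^{-r}+|\Delta^dP_{\theta_i}(E_\theta)|.
\]
Given $W$, the event $E_\theta$ is a disjoint union of at most $2^\ell$ rectangles, because at each leaf the condition on $\hat\theta$ involves only Bob's samples. If $f$ and $g$ indicate the sides of a rectangle, then $\|f\|_2^2\|g\|_2^2$ is its probability under the independent law $P_0$. Sum~\eqref{eq:key} over the rectangles, apply the Cauchy--Schwarz inequality, and average over $W$ using Jensen's inequality. This gives
\begin{align}\label{eq:rect}
P_\theta(L\le\ell)\le Cu^{-r}+C\Big(2^\ell P_0(E_\theta)\max_i\Gamma(\theta_i,\delta)\Big)^{1/2}.
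\end{align}
We use this inequality twice.

\emph{Small slopes.} Take $t=1$, $\theta=0$ and $\ell=\alpha\log(1/\eps)-z$. By~\eqref{eq:g1}, $\max_i\Gamma(\theta_i,\delta)\le Cu^\alpha\eps^\alpha$, so the last term of~\eqref{eq:rect} is at most $Cu^{\alpha/2}2^{-z/2}$. Thus~\eqref{eq:tail} holds for $\Lambda=L$ with $a=\alpha$.

\emph{Slopes of constant order.} Take $t=1/\eps$, and draw $\theta$ uniformly from $[\theta_*/4,\theta_*/2]$. By~\eqref{eq:g2},
\[
\max_i\Gamma(\theta_i,\delta)\le Cu^{\alpha+1}\eps^{\alpha-q}.
\]
The law $P_0$ is the same for all $\theta$, and the protocol must be accurate under it as well. On $E_\theta$ we have $\hat\theta\ge\theta_*/8$, which by~\eqref{eq:markov} has $P_0$-probability at most $C\eps^r$. Furthermore, a given outcome belongs to $E_\theta$ only for $\theta$ in an interval of length $\delta$. The average of $P_0(E_\theta)$ over $\theta$ is therefore at most $C\delta\eps^r=Cu\eps^{r+1}$. Averaging~\eqref{eq:rect} over $\theta$,
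\[
\Pr(L\le\ell)\le Cu^{-r}+C\big(2^\ell u^{\alpha+2}\eps^{\alpha+1+r-q}\big)^{1/2}.
\]
Since $(\alpha+2)/2\le\alpha$, this gives~\eqref{eq:tail} for $\Lambda=L$ with $a=\alpha+1+r-q$.

The larger of the two values of $a$ is $\alpha+(1+r-q)_+$, and~\eqref{eq:tailconc} completes the proof.\qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:oneway}}\label{ss:lboneway}
Without feedback, the same message has to serve both small and large slopes. We show that the two requirements add up.

Take $t=1$, and let $\Theta$ be uniform on $[\theta_*/2,\theta_*]$. Given $\Theta$, generate $(\vect X,\vect U)$ from $P_\Theta$. Then $\vect U$ is i.i.d.\ with density $\psi_1$, and is independent of $\Theta$. This density satisfies the upper bound in~\eqref{eq:power}, so Proposition~\ref{pr:family} applies a second time with $U$ as the input. For all small $\eta\ge0$ it provides an independent noise $Z'_\eta$ such that
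\[
U'=\eta U+Z'_\eta
\]
also has density $\psi_1$. Given $\Theta$, the pair $(X,U')$ is additive with slope $\eta\Theta$, and its noise $\eta Z_\Theta+Z'_\eta$ has a bounded $q$-th moment. Thus~\eqref{eq:markov} holds whether Bob is handed $\vect U$ or $\vect U'$. Alice's message $M$ is the same in both cases.

We condition on $W$ throughout and suppress it, averaging over it whenever~\eqref{eq:markov} is used. Write $\pi(m)=\Pr(M=m)$ and $\pi(m\mid\vect U)=\Pr(M=m\mid\vect U)$, where $\Theta$ is averaged out, and let
\[
h_m(\vect U)=\frac{\pi(m\mid\vect U)}{\pi(m)}.
\]

\emph{Small slopes force $h_M(\vect U)$ to be large.} Let $T=\eps^{-\alpha}2^{-z/2}$, and define
\[
f_m=h_m\mathbf 1\{h_m\le T\},\qquad g_m(\vect U')=\mathbf 1\{|\hat\theta(m,\vect U')|\le\theta_*\delta/4\}.
\]
Since $\E h_m=1$, we have $\|f_m\|_2^2\le T$. As $M-\vect U-\vect U'$ is a Markov chain,
\begin{align*}
G(\eta)&:=\sum_m\pi(m)\E[f_m(\vect U)g_m(\vect U')]\\
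&=\Pr\big(h_M(\vect U)\le T,\ |\hat\theta(M,\vect U')|\le\theta_*\delta/4\big).
\end{align*}
The slope of $(X,U')$ is zero for $\eta=0$, and at least $\theta_*\delta/2$ for $\eta\ge\delta$. By~\eqref{eq:markov}, $G(0)\ge\Pr(h_M(\vect U)\le T)-Cu^{-r}$, and $G(i\delta)\le Cu^{-r}$ for $i=1,\dots,d$. On the other hand, \eqref{eq:key} and~\eqref{eq:g1} for the pair $(U,U')$ give $|\Delta^dG(i\delta)|\le C(\delta^\alpha T)^{1/2}$. Therefore
\begin{align}\label{eq:ow1}
\Pr\big(h_M(\vect U)\le\eps^{-\alpha}2^{-z/2}\big)\le Cu^{-r}+Cu^{\alpha/2}2^{-z/4}.
\end{align}

\emph{Large slopes force $\pi(M\mid\vect U)$ to be small.} For each value of $\vect U$, at most $\eps^{-1}2^{-z/2}$ messages have $\pi(m\mid\vect U)\ge\eps2^{z/2}$. The slope $\Theta$ is independent of $\vect U$ and has a bounded density. The probability that it lies within $\delta$ of one of the corresponding estimates $\hat\theta(m,\vect U)$ is thus at most $Cu2^{-z/2}$. Together with~\eqref{eq:markov}, this gives
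\begin{align}\label{eq:ow2}
\Pr\big(\pi(M\mid\vect U)\ge\eps2^{z/2}\big)\le u^{-r}+Cu2^{-z/2}.
\end{align}

Outside the events in~\eqref{eq:ow1} and~\eqref{eq:ow2}, we have
\[
\pi(M)=\frac{\pi(M\mid\vect U)}{h_M(\vect U)}<\eps^{\alpha+1}2^z.
\]
Hence $\Lambda=-\log\pi(M)$ satisfies~\eqref{eq:tail} with $a=\alpha+1$. Its mean is $H(M\mid W)\le k$, and~\eqref{eq:tailconc} completes the proof.\qed

\section{Estimating under lighter tails}\label{s:light}
We return to the mean squared error over $\F(p_X)$, drop~\eqref{eq:power}, and restrict attention to one-way protocols. We consider two classes of inputs, and associate a pair $(\beta,c)$ with each.
\begin{enumerate}
\item[(a)] $-\ln\Pr(|X|>x)\sim cx^\beta$ as $x\to\infty$, where $0<\beta<2$ and $c>0$.
\item[(b)] $X$ is sub-Gaussian, that is, $s_X^2=\sup_{z\ne0}2z^{-2}\ln\E e^{zX}$ is finite. Here we set $\beta=2$ and $c=1/(2s_X^2)$.
\end{enumerate}
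Neither class requires $X$ to have a density.

\begin{theorem}\label{thm:light}
In cases (a) and (b), as $k\to\infty$,
\begin{align}
R^{\to}(k)=(1+o(1))\Big(\frac{c}{k\ln2}\Big)^{2/\beta}.
\end{align}
This risk is attained by unbiased window estimators.
\end{theorem}

\begin{example}[Laplace Distribution]
Here $\beta=1$ and $c=\sqrt2$, so $R^{\to}(k)\sim2/(k\ln2)^2$. This is the worst-case variance of the threshold estimator in~\cite[Example~2]{HS}, which is therefore asymptotically minimax among one-way protocols.
\end{example}

\begin{example}[Other tails]
For a tail proportional to $e^{-cx^{1/m}}$, the guarantee stated in~\cite{HS} is $O(k^{-2})$, whereas the minimax risk is asymptotic to $(c/(k\ln2))^{2m}$. For sub-Gaussian inputs, the risk $1/(2k\ln2)$ obtained there from the central limit theorem is optimal exactly when $s_X=1$, as for a uniform or a symmetric binary $X$. Otherwise it can be divided by $s_X^2>1$.
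\end{example}

\subsection{Proof of the upper bound in Theorem~\ref{thm:light}}
Fix $c_1\in(c,2c)$. We first find block lengths and levels $t\to\infty$, with consecutive levels in ratio tending to one, for which
\begin{align}\label{eq:levels}
\Pr(|\bar X_1|\ge t)\ge e^{-c_1t^\beta},\qquad\Pr(|\bar X_1|\ge2t)\le\tfrac12\Pr(|\bar X_1|\ge t).
\end{align}
In case (a), take $n=1$ and any large $t$. In case (b), let $\mathcal I$ be the Legendre transform of $z\mapsto\ln\E e^{zX}$. There is an $x\neq0$ with $\mathcal I(x)<c_1x^2$, since otherwise duality would give $s_X^2\le1/(2c_1)$. Take $t=|x|\sqrt n$. Cram\'er's theorem for half-lines~\cite[Cor.~2.2.19]{DZ} gives the first inequality in~\eqref{eq:levels} for large $n$. The second then follows from the Chernoff bound $\Pr(|\bar X_1|\ge2t)\le2e^{-4ct^2}$.

The set $\{t\le|x|<2t\}$ is covered by $2\lceil t\rceil$ unit intervals at distance at least $t$ from the origin. By~\eqref{eq:levels}, one of them has probability at least $e^{-c_1t^\beta}/(4\lceil t\rceil)$. Lemma~\ref{lm:window} gives variance at most $t^{-2}$ with $k\ln2\le c_1t^\beta+O(\ln t)$. Let $k\to\infty$ and then $c_1\downarrow c$.\qed

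\subsection{Proof of the lower bound in Theorem~\ref{thm:light}}
We use mostly Gaussian noise, with a small heavy-tailed component that keeps Bob's marginal fixed. Take $\omega$, $K$ and $\psi=\psi_1$ as in Subsection~\ref{ss:hide}, with $\alpha=3$. By~\eqref{eq:peetre},
\begin{align}\label{eq:Klip}
|K(y-z)-K(y)|\le C|z|(1+|z|)^4\omega(y),
\end{align}
and the same holds for $K'$. All moments of $X$ are finite, so~\eqref{eq:Klip} and~\eqref{eq:conv} give $\|D_\theta\|_\psi\le C\theta$. For small $\theta\ge0$, the series~\eqref{eq:neumann} therefore again defines a density $p_\theta$, with $|p_\theta/\psi-1|\le C\theta$, such that $U=\theta X+Z_\theta$ has density $\psi$. Convolving~\eqref{eq:Klip} with $\psi$ gives $|\psi(y-z)/\psi(y)-1|\le C|z|(1+|z|)^4$. Hence the density of $X$ given $U=v$, relative to $p_X$, satisfies
\begin{align}\label{eq:post}
\frac{p_\theta(v-\theta x)}{\psi(v)}\le1+C\theta(1+|x|)^5\qquad\text{for all }v.
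\end{align}

Next we express a change in $\theta$ as a displacement of $U$. Let $F_\theta(y)=\E[XK(y-\theta X)]$. Since $\E X=0$, \eqref{eq:Klip} gives $\|F_\theta\|_\psi\le C\theta$. By the bound on $K'$, the map $\theta\mapsto D_\theta$ is continuously differentiable in $\|\cdot\|_\psi$, with derivative $F_\theta'$. Differentiating~\eqref{eq:neumann}, we get $\partial_\theta p_\theta=(e_\theta p_\theta)'$, where
\[
e_\theta=\frac1{p_\theta}\sum_{n\ge1}n\,\psi*D_\theta^{*(n-1)}*F_\theta,\qquad|e_\theta|\le C\theta.
\]
With $\xi(x,v)=x-e_\theta(v-\theta x)$, it follows that
\begin{align}\label{eq:flow}
\partial_\theta[p_\theta(v-\theta x)]=-\partial_v[\xi(x,v)p_\theta(v-\theta x)].
\end{align}
Average~\eqref{eq:flow} over $x\sim p_X$; the bound $|\partial_\theta p_\theta|+|p_\theta'|\le C\psi$ justifies exchanging derivatives and expectation. The left side vanishes, because the law of $U$ does not depend on $\theta$. So $\E[\xi(X,v)p_\theta(v-\theta X)]$ is constant in $v$, and being integrable, it is zero. Consequently, given $U^n=(U_1,\dots,U_n)$, the variables $\xi_i=\xi(X_i,U_i)$ are independent and satisfy
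\begin{align}\label{eq:xi}
\E(\xi_i\mid U^n)=0,\qquad|\xi_i-X_i|\le C\theta.
\end{align}

\begin{lemma}\label{lm:tails}
For every $c'\in(0,c)$ there are $\theta'>0$ and $C'\ge1$ such that for all $\theta\in[0,\theta']$, all $n$, all unit vectors $a\in\mathbb R^n$ and all $x\ge0$,
\begin{align}
\Pr\Big(\sum_ia_i\xi_i>x\ \Big|\ U^n\Big)\le C'e^{-c'x^\beta}.
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{apn:tails}.
\end{proof}

Fix $c'<c$ and a small $\lambda>0$; constants may now depend on both. Let
\[
Y=\lambda U+\sigma N,\qquad\sigma^2=1-\lambda^2\E U^2,
\]
where $N$ is an independent standard Gaussian. For $\theta\in[0,\theta']$ this is a member of $\F(p_X)$ with $\rho=\lambda\theta$. Consider a one-way $k$-bit protocol. Condition on $W$, fix a message $m$ of positive probability, and put $\imath_m=-\ln\Pr(M=m)$, which does not depend on $\rho$.

We bound the Fisher information $\mathrm I_m(\rho)$ of $Y^n$ given $M=m$. The density of $Y$ given $X=x$ is $\int p_\theta(v-\theta x)\phi_\sigma(y-\lambda v)\,dv$, where $\phi_\sigma$ is the density of $\sigma N$. By~\eqref{eq:flow} and integration by parts, its derivative in $\rho$ is
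\[
\int\xi(x,v)\,\frac{y-\lambda v}{\sigma^2}\,p_\theta(v-\theta x)\phi_\sigma(y-\lambda v)\,dv.
\]
The score of $Y^n$ given $M=m$ is therefore $\sigma^{-1}\E(\sum_i\xi_iN_i\mid Y^n,M=m)$. Conditioning on $(U^n,N^n)$ in place of $Y^n$ can only increase its second moment. Since $N^n$ is independent of $(\vect X,U^n)$,
\[
\sigma^2\,\mathrm I_m(\rho)\le\E\big(\|A(U^n)\|^2\mid M=m\big),\qquad A_i(U^n)=\E(\xi_i\mid U^n,M=m).
\]
Let $S=\sum_iA_i(U^n)\xi_i/\|A(U^n)\|$, with $S=0$ where $A$ vanishes or is undefined. Then $\E(S\mid U^n,M=m)=\|A(U^n)\|$, so by Jensen's inequality $\sigma^2\mathrm I_m(\rho)\le\E(S_+^2\mid M=m)$.

The coefficients of $S$ depend only on $U^n$, so Lemma~\ref{lm:tails} gives
\[
\Pr(S>x\mid M=m)\le e^{\imath_m}\Pr(S>x)\le C'e^{\imath_m-c'x^\beta}.
\]
Thus, given $M=m$, the variable $c'S_+^\beta$ is stochastically dominated by $\imath_m+\ln C'$ plus a standard exponential variable. As $2/\beta\ge1$, Minkowski's inequality yields
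\begin{align}\label{eq:fisher}
\mathrm I_m(\rho)\le\frac1{\sigma^2}\Big(\frac{\imath_m+C}{c'}\Big)^{2/\beta},
\end{align}
uniformly in $n$ and in $\rho\in[0,\lambda\theta']$.

Give $\rho$ a fixed smooth prior density on $[0,\lambda\theta']$ that vanishes at the endpoints and has finite Fisher information $\mathrm I_0$. The message is independent of $\rho$. By the van Trees inequality~\cite{GL}, the Bayes risk based on $Y^n$, given $M=m$, is at least $1/(\mathrm I_0+\sup_\rho\mathrm I_m(\rho))$. By~\eqref{eq:fisher}, this is at least $\sigma^2(c'/(\imath_m+C))^{2/\beta}$ with a larger $C$. The posterior means converge in $L^2$ as $n\to\infty$, so the bound also holds for estimators that use all of $\vect Y$. It is convex and decreasing in $\imath_m$, and $\E\imath_M\le k\ln2$. Averaging over $M$ and $W$ gives
\[
R^{\to}(k)\ge\sigma^2\Big(\frac{c'}{k\ln2+C}\Big)^{2/\beta}.
\]
Let $k\to\infty$, and then $c'\uparrow c$ and $\lambda\downarrow0$.\qed

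\section{Conclusions}
For inputs with a power-law density of index $\alpha>2$, we have determined the minimax mean squared error over the additive noise family up to a constant factor, with and without interaction. Interaction does not improve the exponent when only the variance of the noise is known, and it does as soon as a moment of order $q\in(2,\alpha)$ is bounded. For stretched exponential and sub-Gaussian inputs we have found the exact constant in the one-way risk. In all these cases, the one-way bound is attained by sending a single index.

Some questions remain. We do not know whether interaction can improve the constants of Theorem~\ref{thm:light} for non-Gaussian inputs, or what the true second-order term in Theorem~\ref{thm:inter} is when $r<q$. Losses of order $r>q$ are not covered here. Finally, Lemma~\ref{lm:tensor} makes no use of additivity, and it would be interesting to know for which other families with fixed marginals it gives the right exponent.

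\appendix
\section{Appendix}
\subsection{Proof of Lemma~\ref{lm:gamma}}\label{apn:gamma}
Let $s\ge1$ and $v\ge x_0$, and recall that $\omega_s(y)=s^\alpha(s+|y|)^{-\alpha-1}$. We split $\E[\omega_s(y-\theta X);|X|>v]$ into two parts. Where $|\theta X|\le(s+|y|)/2$, we have $\omega_s(y-\theta X)\le C\omega_s(y)$, and $\Pr(|X|>v)\le Cv^{-\alpha}$. On the remaining part $|\theta X|\ge(\theta v+1+|y|)/3$, so the density of $\theta X$ there is at most $C\theta^\alpha(\theta v+1+|y|)^{-\alpha-1}$, while $\int\omega_s=2/\alpha$. Using this for $s=1$ and $s=t$ in~\eqref{eq:psi}, we obtain
\begin{align}\label{eq:split}
\E[\psi(y-\theta X);|X|>v]\le Cv^{-\alpha}\psi(y)+C\theta^\alpha(\theta v+1+|y|)^{-\alpha-1}.
\end{align}
The last term is at most $C\theta^\alpha\psi(y)$. For $|X|\le x_0$ we have $\psi(y-\theta X)\le C\psi(y)$ by~\eqref{eq:peetre} and~\eqref{eq:psi}. Taking $v=x_0$ thus proves~\eqref{eq:g0}. In turn, \eqref{eq:g0} extends~\eqref{eq:split} to all $v>0$.

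Now write
\[
\chi(x)^{2d}=\int_0^{1/\delta}\mathbf 1\{|x|>v\}\,\kappa(dv),\qquad\kappa(dv)=2d\,\delta^{2d}v^{2d-1}dv.
\]
Here $\kappa$ is a probability measure on $(0,1/\delta)$. Since $2d>\alpha+1$, it satisfies $\int v^{-\alpha}d\kappa\le C\delta^\alpha$ and $\int v^{-\alpha-1}d\kappa\le C\delta^{\alpha+1}$. Integrating~\eqref{eq:split} against $\kappa$ gives~\eqref{eq:g1}.

If $\theta>0$ and $t\delta\ge1$, then $\theta v\le t$ on the support of $\kappa$. Using $\psi\ge t^{-q}\omega_t/C$,
\[
(\theta v+1+|y|)^{-\alpha-1}\le\Big(\frac t{\theta v}\Big)^{\alpha+1}(t+|y|)^{-\alpha-1}\le\frac{Ct^{q+1}}{(\theta v)^{\alpha+1}}\psi(y).
\]
Integrating~\eqref{eq:split} now gives $\Gamma(\theta,\delta)\le C\delta^\alpha+C\theta^{-1}t^{q+1}\delta^{\alpha+1}$. The second term dominates the first, which proves~\eqref{eq:g2}.

\subsection{Proof of Lemma~\ref{lm:tails}}\label{apn:tails}
All probabilities and expectations involving the $\xi_i$ are conditional on $U^n$. We use only~\eqref{eq:post} and~\eqref{eq:xi}, and take $\theta'\le1$ small enough that $|\xi_i-X_i|\le1$.

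\emph{Case (a).} Pick $c''\in(c',c)$ and $\eta\in(0,1)$ with $c''(1-\eta)^\beta\ge c'$. By~\eqref{eq:post}, $\E\exp(c''|\xi_i|^\beta)\le C_0$ for a constant $C_0\ge1$. We use the following inequality for independent, centered variables with this property~\cite[Thm.~3.1]{KC}. There is a constant $C_1$, depending only on $\beta$, $c''$ and $C_0$, such that for every vector $b$ and every $z\ge1$,
\begin{align}\label{eq:KC}
\Pr\Big(\Big|\sum_ib_i\xi_i\Big|>C_1\big(\|b\|_2\sqrt z+\|b\|_{\beta^*}z^{1/\beta}\big)\Big)\le2e^{-z}.
\end{align}
Here $\beta^*=\infty$ if $\beta\le1$, and $\beta^*=\beta/(\beta-1)>2$ if $1<\beta<2$.

For a small $\zeta>0$, write $\sum_ia_i\xi_i=S_1+S_2$, where $S_1$ collects the at most $\zeta^{-2}$ terms with $|a_i|>\zeta$. By the Cauchy--Schwarz inequality and $\beta<2$, we have $|S_1|^\beta\le\sum_{i:|a_i|>\zeta}|\xi_i|^\beta$. Markov's inequality gives
\[
\Pr(S_1>(1-\eta)x)\le C_0^{1/\zeta^2}e^{-c'x^\beta}.
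\]
The coefficient vector $b$ of $S_2$ has $\|b\|_2\le1$ and $\|b\|_{\beta^*}\le\zeta^{1-2/\beta^*}$. Take $z=c'x^\beta$ in~\eqref{eq:KC}, and note that $\sqrt z=o(x)$. If $\zeta$ is a small enough constant, the threshold in~\eqref{eq:KC} is at most $\eta x$ for all large $x$, so $\Pr(S_2>\eta x)\le2e^{-c'x^\beta}$. Adding the two bounds, and enlarging $C'$ to cover bounded $x$, proves the claim.

\emph{Case (b).} Put $s^2=1/(2c')>s_X^2$. By independence and the Chernoff bound, it suffices to show that $\E e^{z\xi_i}\le e^{s^2z^2/2}$ for all real $z$. By~\eqref{eq:post},
\[
\E e^{z\xi_i}\le Ce^{|z|}\E e^{zX+|X|}\le2Ce^{|z|+s_X^2(|z|+1)^2/2}.
\]
This settles $|z|>z_0$, for some $z_0$ that does not depend on $\theta$. For $0<|z|\le z_0$, consider the nonnegative function $g_z(x)=(e^{zx}-1-zx)/z^2$. It satisfies $g_z(0)=0$ and $|g_z'(x)|\le|x|e^{z_0|x|}$. Hence~\eqref{eq:post} and~\eqref{eq:xi} give $\E g_z(\xi_i)\le\E g_z(X)+C\theta$, uniformly in such $z$. Both $\xi_i$ and $X$ are centered, so
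\[
\E e^{z\xi_i}\le\E e^{zX}+C\theta z^2\le e^{(s_X^2/2+C\theta)z^2}.
\]
This is at most $e^{s^2z^2/2}$ once $\theta'$ is small enough.

\end{document}
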